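# ON THE LIMITS OF THE WEIERSTRASS CONDITION IN THE GENERALIZED BOLZA PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We construct examples showing how much continuity in the state the Weierstrass condition needs at a comparison velocity, and prove matching necessary conditions. For locally bounded integrands that are $C^1$, with a summable gradient bound, near the minimizer and its velocity, continuity along linear images of a compact set $\Gamma\ni0$ in $\mathbb R^n$ suffices if and only if $|\Gamma\cap B(0,r)|$ is not $o(r^{n+1})$. Under Ioffe's nonsmooth hypotheses, continuity can be replaced by the Lebesgue point property, but not by approximate continuity.

2020 *Mathematics Subject Classification.* 49K05, 49K21, 49J52.

*Key words:* Bolza problem, Weierstrass condition, discontinuous integrand, occupation density.

## 1. Introduction

Let $\bar x(\cdot)$ be a local minimum, in the space $W^{1,1}$ of absolutely continuous arcs $[0,T]\to\mathbb R^n$, of the functional

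$$J(x(\cdot))=\ell(x(0),x(T))+\varphi(x(\cdot))+\int_0^TL(t,x(t),\dot x(t))\,dt,$$

where

- $\ell$ is lower semicontinuous and may take the value $+\infty$;
- $\varphi$ is locally Lipschitz in the uniform norm;
- $L(t,x,v)$ is measurable, lower semicontinuous in $(x,v)$, and may take the value $+\infty$.

The Weierstrass condition compares $\dot{\bar x}(t)$ with another velocity $u$. In this generality it does not hold for all $u$. Ioffe proved it in [9] when $L(t,\cdot,u)$ is continuous on a ball of fixed radius around $\bar x(t)$, and in [10] when the radius depends on $t$ and $u$. We ask how far this requirement can be weakened.

For problems with $\varphi=0$ that are smooth near the optimal arc and its velocity, we find an exact threshold. Suppose that $L(t,\cdot,u)$ is bounded near $\bar x(t)$ and continuous at this point along a linear image of a given compact set. For $C^1$ data the critical volume of that set in the ball of radius $r$ is $r^{n+1}$, so some sets of density zero are sufficient. For $C^{1,\beta}$ data it is $r^{n+1+\beta}$. Every set below the threshold admits a counterexample. The criterion extends to arbitrary Borel families of sets.

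The exponent has a simple origin. Moving the arc to distance $r$ costs $o(r)$. Once there, the arc can use the velocity $u$ for a time proportional to the density of the set. The difficulty in the counterexample is that an arc might do better by following the set. We prevent this by moving the set along a path of matrices with a Lipschitz occupation density.

Without smoothness the answer is different. Under the remaining hypotheses of [10, Theorem 2.2], it suffices that $\bar x(t)$ be a Lebesgue point of $L(t,\cdot,u)$. Approximate continuity does not suffice. Neither does boundedness together with continuity along a set of density $\theta<1$.

Section 2 states the results and relates them to earlier work, and Section 3 collects the tools. The main example is constructed in Section 4. The other results are proved in Section 5.

**Notation:**

$|\cdot|$ is the Euclidean norm of a vector or the Lebesgue measure of a set;

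$\|A\|$ is the operator norm of a matrix, and $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$;

$B(x,r)$ is the closed ball, and $B_r=B(0,r)$;

$1_E$ is the characteristic function of $E$, and $\operatorname{av}_Ef$ is the mean of $f$ over $E$;

$z$ is a Lebesgue point of $f$ if $f(z)$ is finite and $\operatorname{av}_{B(z,r)}|f-f(z)|\to0$ as $r\to0$;

$\partial$ and $\partial_G$ are the limiting subdifferential and the $G$-subdifferential [8];

$\alpha^\pm=\max\{0,\pm\alpha\}$;

$\mathcal L\otimes\mathcal B$ is the product of the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in the other variables.

## 2. Statements of main results

Throughout, $J(\bar x)$ is finite and local minima are understood in $W^{1,1}$. The following hypotheses are those of [10, Theorem 2.2], without the continuity assumption at comparison velocities.

- (H₁) $\ell$ is lower semicontinuous with values in $(-\infty,\infty]$, and $\varphi$ is Lipschitz near $\bar x$ in the uniform norm.
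- (H₂) $L$ is $\mathcal L\otimes\mathcal B$-measurable with values in $(-\infty,\infty]$, and lower semicontinuous in $(x,v)$ for almost every $t$.
- (H₃) There are a constant $\varepsilon_0>0$, a measurable $\gamma_0(t)>0$ and a summable $k_0(t)>0$ such that the following holds for almost every $t$. The set $V(t)=\operatorname{dom}L(t,x,\cdot)\cap B(\dot{\bar x}(t),\gamma_0(t))$ is the same for all $x\in B(\bar x(t),\varepsilon_0)$. For $v\in V(t)$, the function $L(t,\cdot,v)$ is $k_0(t)$-Lipschitz on $B(\bar x(t),\varepsilon_0)$ and $|L(t,\bar x(t),v)|\le k_0(t)$. Unless $\ell$ is Lipschitz near $(\bar x(0),\bar x(T))$, we have $V(t)=B(\dot{\bar x}(t),\gamma_0(t))$.

A *multiplier* is a quadruple $(p,q,\nu,b)$, with $q$ summable, $\nu\in\partial_G\varphi(\bar x)$ and $b\in\mathbb R^n$, such that

$$q(t)\in\operatorname{conv}\{w:(w,p(t))\in\partial L(t,\cdot,\cdot)(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.},\tag{1}$$

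$$p(t)=-b-\nu([t,T])-\int_t^Tq(\tau)\,d\tau,\qquad(p(0),b)\in\partial\ell(\bar x(0),\bar x(T)).\tag{2}$$

The Weierstrass condition at $(t,u)$ is

$$L(t,\bar x(t),u)-L(t,\bar x(t),\dot{\bar x}(t))\ge\langle p(t),u-\dot{\bar x}(t)\rangle.\tag{3}$$

The first results concern integrands with no corner at the optimal velocity.

- (H₄) For almost every $t$, the function $L(t,\cdot,\cdot)$ is finite and differentiable in $v$ near $(\bar x(t),\dot{\bar x}(t))$, and $L_v(t,\cdot,\cdot)$ is continuous at this point.

Under (H₄), inclusion (1) forces $p(t)=L_v(t,\bar x(t),\dot{\bar x}(t))$ a.e., and (3) is always understood with this $p$.

Let $0\le\beta\le1$. The problem is *of class $C^{1,\beta}$* at $\bar x$ if $\varphi=0$, (H₁) and (H₂) hold, and there are $\varepsilon_0>0$ and a summable $k$ with the following property. For almost every $t$, the function $L(t,\cdot,\cdot)$ is continuously differentiable on $B(\bar x(t),\varepsilon_0)\times B(\dot{\bar x}(t),\varepsilon_0)$. Its gradient there is bounded by $k(t)$ and, if $\beta>0$, is $\beta$-Hölder with constant $k(t)$. Such problems satisfy (H₃) and (H₄).

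A *shape* is a compact subset of $B_1$ containing zero. Shapes form a compact metric space under the Hausdorff distance. Let $\mathcal G$ be a Borel family of shapes. For given $t$ and $u$, put $f(x)=L(t,\bar x(t)+x,u)$. We write $u\in Q_{\mathcal G}(t)$ if $f(0)<\infty$ and there are $\Gamma\in\mathcal G$ and an invertible matrix $A$ such that

- (Q₁) $f(x)\to f(0)$ as $x\to0$ within $A\Gamma$;
- (Q₂) in some neighborhood of zero, almost every point of $A\Gamma$ is a Lebesgue point of $f$.

Both $\Gamma$ and $A$ may depend arbitrarily on $(t,u)$. Condition (Q₂) is automatic if $f$ is summable near zero. It also follows from (Q₁) if the boundary of $\Gamma$ has measure zero, and then $f$ may even be $+\infty$ outside $A\Gamma$.

Call a function $h(r)\ge0$ *$\beta$-small* if, as $r\to0$,

$$h(r)=o(r^{n+1})\quad\text{when }\beta=0,\qquad h(r)=O(r^{n+1+\beta})\quad\text{when }\beta>0.$$

Call $\mathcal G$ *$\beta$-thin* if it carries a Borel probability measure $\mu$ for which the mean volume

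$$m_\mu(r)=\int_{\mathcal G}|\Gamma\cap B_r|\,d\mu(\Gamma)$$

is $\beta$-small.

**Theorem 2.1.** *Let $n\ge1$, $0\le\beta\le1$, and let $\mathcal G$ be $\beta$-thin. There are a problem on $[0,1]$ with end conditions $x(0)=x(1)=0$ and a vector $u$ with the following properties.*

*(a) The arc $\bar x=0$ is the unique global minimum.*

*(b) The problem is of class $C^{1,\beta}$ at $\bar x$, and $L$ is bounded on bounded sets. If $\beta=1$, then $L$ is a constant multiple of $|x|^2+|v|^2$ for small $v$.*

*(c) For every $t$, we have $u\in Q_{\mathcal G}(t)$ and (3) fails.*

The next theorem shows that thinness is the only obstruction.

**Theorem 2.2.** *Let $\bar x$ be a local minimum and $\mathcal G$ a Borel family of shapes. Assume one of the following:*

*(a) the problem is of class $C^{1,\beta}$ and $\mathcal G$ is not $\beta$-thin;*

*(b) (H₁)–(H₄) hold and no probability measure $\mu$ on $\mathcal G$ satisfies $m_\mu(r)=O(r^{n+1})$.*

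*Then, for almost every $t$, (3) holds for all $u\in Q_{\mathcal G}(t)$.*

Say that $\mathcal G$ is *$\beta$-sufficient* if this conclusion holds for all problems of class $C^{1,\beta}$. Thus a family is $\beta$-sufficient exactly when it is not $\beta$-thin.

**Corollary 2.3.** *(a) A single shape $\Gamma$ is $\beta$-sufficient if and only if $|\Gamma\cap B_r|$ is not $\beta$-small. In particular, for $n\ge2$ and $\sigma\ge1$, the cusp*
$$\{(s,y)\in B_1:\ s\ge0,\ y\in\mathbb R^{n-1},\ |y|\le s^\sigma\}$$
*is $0$-sufficient exactly when $\sigma\le n/(n-1)$. For $\beta>0$ it is $\beta$-sufficient exactly when $\sigma<(n+\beta)/(n-1)$.*

*(b) Let $\psi>0$ be nonincreasing on $(0,1]$, with $r^{1+\beta}\psi(r)$ bounded. The family of all shapes satisfying*
$$\limsup_{r\to0}\frac{|\Gamma\cap B_r|}{r^{n+1+\beta}\psi(r)}>0$$
*is $\beta$-sufficient if and only if $\displaystyle\int_0^1\frac{dr}{r\psi(r)}<\infty$.*

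For $C^1$ data, then, one fixed shape needs volume of order $r^{n+1}$ along some sequence of radii. If the shape and the sequence may vary with $t$, volume $r^{n+1}\log(1/r)$ is insufficient, while $r^{n+1}\log^{1+\varepsilon}(1/r)$ is sufficient.

We now drop (H₄). Following [10], the problem is *singular* if there is $b\ne0$ such that $(0,b,-b)$ is a limiting normal to the graph of $\ell$ and, for almost every $t$, $(0,0,b)$ is a limiting normal to the graph of $L(t,\cdot,\cdot)$. The normals are taken at the points corresponding to $\bar x$, with the value of the function as first coordinate. Set

$$M_{\kappa,\delta}(t,u)=\sup_{0<r<\delta,\ |x|<\kappa r}\ \operatorname{av}_{B(\bar x(t)+x,r)}L(t,\cdot,u),\qquad L^\sharp(t,u)=\sup_{\kappa>0}\,\inf_{\delta>0}M_{\kappa,\delta}(t,u).$$

If $\bar x(t)$ is a Lebesgue point of $L(t,\cdot,u)$, then $L^\sharp(t,u)=L(t,\bar x(t),u)$.

**Theorem 2.4.** *Assume (H₁)–(H₃). Let $\bar x$ be a local minimum at which the problem is not singular. Then there is a multiplier such that, for almost every $t$,*
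$$L^\sharp(t,u)-L(t,\bar x(t),\dot{\bar x}(t))\ge\langle p(t),u-\dot{\bar x}(t)\rangle\quad\text{for all }u\in\mathbb R^n.\tag{4}$$
*For these $t$, (3) holds whenever $\bar x(t)$ is a Lebesgue point of $L(t,\cdot,u)$.*

The last theorem gives obstructions with integrands independent of $t$.

**Theorem 2.5.** *In each case below there is an autonomous problem on $[0,1]$ satisfying (H₁)–(H₃), with $\varphi=0$ and finite-valued $L$, together with a global minimum $\bar x$ and a velocity $u$ having the stated properties.*

*(a) Let $n\ge2$ and let $h$ be $\beta$-small. The problem is of class $C^{1,\beta}$ and $L$ is locally bounded. The function $L(\cdot,u)$ is continuous relative to a closed set $G$ containing the arc, and $|G\cap B(\bar x(t),r)|\ge h(r)$ for all $t$ and small $r$. Yet (3) fails for every $t$.*

*(b) Let $n=1$ and let $h$ be any positive nondecreasing function on $(0,\infty)$. The problem is of class $C^{1,1}$, and $L(\cdot,u)$ is locally in weak $L^1$. For all $t$ in a set of positive measure, (3) fails, although*
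$$|\{x\in B(\bar x(t),r):L(x,u)\ne L(\bar x(t),u)\}|\le h(r)\quad\text{for small }r.$$

*(c) Let $n=1$ and $0<\theta<1$. The function $\ell$ is Lipschitz, $L$ is locally bounded, and $\bar x=0$. The function $L(\cdot,u)$ is constant on a closed set of density $\theta$ at zero. The multiplier is unique. For every $t$ it violates (3) and gives equality in (4) at $u$.*

Part (a) shows that for $n\ge2$ the critical exponent is not caused by rough dependence on $t$. Part (b) shows that (Q₂) cannot be omitted, and that approximate continuity cannot replace the Lebesgue point property, however small the exceptional set. Part (c) shows that (H₄) is essential in Theorem 2.2(b). We claim an exact criterion only for the classes $C^{1,\beta}$. Under (H₁)–(H₄) alone, the borderline between $o(r^{n+1})$ and $O(r^{n+1})$ is left open.

The closest earlier results are those of Ioffe [9, 10]. Theorem 2.4 extends [10, Theorem 2.2], and its proof applies that theorem to auxiliary problems. In the earlier work of Ioffe and Rockafellar [11] and Clarke [4], the comparison velocities are subject to conditions of Lipschitz type in the state. Sussmann's maximum principle [12] allows certain discontinuous comparison vector fields under an integral continuity hypothesis. Dal Maso and Frankowska [5] and Bettiol and Mariconda [1] treat integrands that are merely Borel in the state and either autonomous or Lipschitz in time. They use reparametrizations, which test positive multiples of $\dot{\bar x}(t)$. We know of no earlier criterion in terms of volume.

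The proof of Theorem 2.1 borrows an idea from regularization by noise: averaging along a path with a regular occupation density smooths a rough function. See Catellier and Gubinelli [3], Harang and Perkowski [7], and the survey [6]. Here the path is matrix-valued, and the averaged function serves as a verification function.

**Remark 2.6.** The radius $\varepsilon_0$ in (H₃) cannot be replaced by a positive measurable function. Let $c$ be the Cantor function, extended continuously by constants. Take $L=c(x)v+(v-1)^2$ with $x(0)=0$, $x(1)=1$. The first term has the same integral along all admissible arcs, so $\bar x(t)=t$ is a global minimum. For almost every $t$, the integrand is smooth and independent of $x$ near $\bar x(t)$. Hence (1) gives $q=0$ and $p=c$ a.e., contradicting (2). In particular, [10, Theorem 2.1], which is printed with a measurable radius, needs a further hypothesis. We do not use that theorem.

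## 3. Preliminaries

### 3.1. Known results

**Proposition 3.1** ([10, Theorem 2.2]). *Assume (H₁)–(H₃), and let $\bar x$ be a local minimum at which the problem is not singular. Let $Q(t)\ni\dot{\bar x}(t)$ have $\mathcal L\otimes\mathcal B$-measurable graph. Suppose that for each $u\in Q(t)$ the function $L(t,\cdot,u)$ is finite and continuous near $\bar x(t)$. Then there is a multiplier such that, for almost every $t$, (3) holds for all $u\in Q(t)$.*

The constant $b$ in (2) is absent from the formula for $p$ in the statement in [10], but present in its proof.

For locally Lipschitz functions, $\partial_Gf(x)$ is weak* compact and $\partial_G(f+g)(x)\subset\partial_Gf(x)+\partial_Gg(x)$; see [8]. We also use the projection and selection theorems [2, Theorems III.22 and III.23]. If $X$ is a Polish space and $Y\subset[0,T]\times X$ is $\mathcal L\otimes\mathcal B$-measurable, then the projection of $Y$ to $[0,T]$ is measurable and $Y$ has a measurable selection over it.

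### 3.2. Shifts of arcs

Here and in the proofs of Theorems 2.2 and 2.4, we translate the variables and subtract the reference values, so that

$$\bar x=0,\qquad L(t,0,0)=0,\qquad J(0)=0.$$

The hypotheses are preserved, with a larger $k_0$. Let $J_S$ denote $J$ with the integral restricted to a set $S$.

**Proposition 3.2.** *Assume (H₁)–(H₃) and let $0<a<T/2$. There are $K\ge1$ and $r_0>0$ with the following property. Suppose $\|x\|_{1,1}\le r_0$ and $0<r\le r_0$, and put $S=\{t:\dot x(t)\in V(t)\}$. Then there is an absolutely continuous $\zeta:[0,T]\to[0,1]$ such that $\zeta=1$ on $[a,T-a]$, $\|\zeta\|_{1,1}\le2$, and*
$$J_S(x+\zeta z)\le J_S(x)+Kr\qquad\text{for all }z\in B_r.$$

*Proof.* If $\ell$ is Lipschitz near zero, take $\zeta\equiv1$.

Otherwise, choose $\gamma>0$ so that the set $\Delta=\{t:\gamma_0(t)\ge2\gamma,\ k_0(t)\le1/\gamma\}$ meets each of $[0,a]$ and $[T-a,T]$ in measure at least $a/2$. The set where $|\dot x|>\gamma$ has measure at most $r_0/\gamma$. For small $r_0$ there are therefore sets $S_0\subset\Delta\cap[0,a]$ and $S_1\subset\Delta\cap[T-a,T]$, each of measure $r/\gamma$, on which $|\dot x|\le\gamma$. Put

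$$\zeta(0)=0,\qquad\dot\zeta=(\gamma/r)(1_{S_0}-1_{S_1}).$$

The arcs $x$ and $x+\zeta z$ have the same end points. On $S_0\cup S_1$ both velocities lie in $V(t)$, so both integrands are bounded in absolute value by $(1+\varepsilon_0)/\gamma$. On the rest of $S$ the velocities agree, and the integrands differ by at most $k_0(t)r$. Finally, $\varphi$ changes by $O(r)$. $\square$

### 3.3. Moduli

A *$\beta$-modulus* is a continuous strictly increasing function $\rho$ on $[0,\infty)$ with $\rho(0)=0$, required to have the form $Cr^\beta$ if $\beta>0$. If $h$ is $\beta$-small, some $\beta$-modulus satisfies $h(r)\le r^{n+1}\rho(r)$ for small $r$. If $h$ is also bounded, this can be arranged for all $r>0$.

Put $\Theta(r)=\int_0^{2r}\rho$. Then $\Theta(r)\ge r\rho(r)$, and hence

$$\rho(a)b\le\Theta(a)+\Theta(b)\qquad(a,b\ge0).\tag{5}$$

The function $x\mapsto\Theta(|x|)$ is continuously differentiable. For $\beta>0$ it is a multiple of $|x|^{1+\beta}$, so its gradient is $\beta$-Hölder.

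## 4. Proof of Theorem 2.1

### 4.1. Reduction to an estimate of occupation times

We need to move the shapes so that no arc can stay in them for long.

**Proposition 4.1.** *Let $\mu$ be a Borel probability measure on $\mathcal G$. There are Borel maps $\Gamma(t)\in\mathcal G$ and $A(t)$ on $[0,1]$, with $\|A(t)-I\|\le1/2$, such that the sets $G_t=A(t)^{-1}\Gamma(t)$ satisfy*
$$|\{t:x(t)\in G_t\setminus\{0\}\}|\le C_n\int_{\{x\ne0\}}\frac{m_\mu(2|x(t)|)}{|x(t)|^{n+1}}\,|\dot x(t)|\,dt\tag{6}$$
*for every $x\in W^{1,1}$ with $x(0)=x(1)=0$. The constant $C_n$ depends only on $n$.*

Assume this for the moment, and take $\mu$ with $m_\mu$ $\beta$-small. Choose a $\beta$-modulus with $m_\mu(2r)\le r^{n+1}\rho(r)$ for all $r>0$. Let $c=1/(2C_n)$, and choose $u\ne0$ with $\Theta(|u|)<c$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, vanish near zero, and satisfy $\chi(u)=1$. Define

$$L(t,x,v)=\Theta(|x|)+\Theta(|v|)-c\,\chi(v)1_{G_t}(x).$$

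This integrand is Borel. It is lower semicontinuous in $(x,v)$ because $G_t$ is closed. It has the properties in (b), since the last term vanishes for small $v$.

For an admissible arc, $\dot x=0$ almost everywhere on $\{x=0\}$. Thus (6) and (5) give

$$\int_0^1\chi(\dot x)1_{G_t}(x)\,dt\le C_n\int_0^1\rho(|x|)|\dot x|\,dt\le C_n\int_0^1\big(\Theta(|x|)+\Theta(|\dot x|)\big)dt.$$

Consequently $J(x)\ge\frac12\int_0^1(\Theta(|x|)+\Theta(|\dot x|))\,dt$, which proves (a).

The function $L(t,\cdot,u)$ is locally bounded and continuous relative to $G_t$, so $u\in Q_{\mathcal G}(t)$. We have $p=0$ and $L(t,0,0)=0$, whereas $L(t,0,u)=\Theta(|u|)-c<0$. This proves (c).

### 4.2. Analysis

We prove Proposition 4.1. Constants $C$ in this subsection depend only on $n$.

**1.** Let $e_1(t),e_2(t),\dots$ be the binary digits of $t$. Every probability measure on a standard Borel space is a Borel image of the coin-tossing measure. We can therefore choose $\Gamma(t)$ with law $\mu$, depending only on the digits with odd indices.

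Put $d=n^2$ and $D=4(d+1)$, and define

$$\xi_i(t)=\sum_{k=1}^\infty2^{-k}e_{Dk+2i}(t),\qquad i=1,\dots,2d.$$

The indices occurring here are even and pairwise distinct. Arrange the $d$ numbers $\xi_i-\xi_{d+i}$ in a matrix $X(t)$, and put $A(t)=I+X(t)/(2n)$. Then $\|A(t)-I\|\le1/2$.

Let $\Delta$ be a dyadic interval of length $2^{-j}$, with normalized Lebesgue measure. On $\Delta$ the first $j$ digits are fixed, and $\Gamma,\xi_1,\dots,\xi_{2d}$ remain independent. At most $(j+1)/2$ odd digits are fixed, so the law of $\Gamma$ on $\Delta$ is at most $2^{(j+1)/2}\mu$.

Each $\xi_i$ is uniformly distributed on an interval of length at least $2^{-j/D}$. Hence $\xi_i-\xi_{d+i}$ has a density bounded by $2^{j/D}$, with Lipschitz constant at most $2^{2j/D}$. It follows that, on $\Delta$, the matrix $A$ has a density $\pi$ on $\mathbb R^{n\times n}$ with

$$\sup\pi+\operatorname{Lip}\pi\le C2^{(d+1)j/D}=C2^{j/4}.\tag{7}$$

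**2.** Let $g(\Gamma,y)\in[0,1]$ be continuous, Lipschitz in $y$ uniformly in $\Gamma$, and zero for $y$ in a fixed neighborhood of the origin. Put

$$m_g(r)=\int_{\mathcal G}\int_{B_r}g(\Gamma,y)\,dy\,d\mu(\Gamma),\qquad\bar g(y)=\operatorname{av}_\Delta g(\Gamma(\cdot),y).$$

By Step 1, $\int_{B_r}\bar g\le2^{(j+1)/2}m_g(r)$. By independence,

$$W_\Delta(x):=\int_\Delta g(\Gamma(t),A(t)x)\,dt=2^{-j}\int\bar g(Mx)\pi(M)\,dM.$$

Let $x\ne0$ and $|x'-x|\le|x|/3$. The matrix $R=I+(x'-x)x^{\mathsf T}/|x|^2$ satisfies $Rx=x'$ and $\|R-I\|=|x'-x|/|x|$. A change of variables gives

$$W_\Delta(x')-W_\Delta(x)=2^{-j}\int\bar g(Mx)\Big(\pi(MR^{-1})|\det R|^{-n}-\pi(M)\Big)dM.$$

The difference of densities vanishes unless $\|M\|\le2$. By (7), its absolute value is at most $C2^{j/4}|x'-x|/|x|$. Moreover,

$$\int_{\|M\|\le2}\bar g(Mx)\,dM\le C|x|^{-n}\int_{B_{2|x|}}\bar g(y)\,dy.$$

To see this, rotate $x$ to the first coordinate axis and integrate first over the first column of $M$. The other columns range over a bounded set. Combining the estimates, we obtain

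$$|W_\Delta(x')-W_\Delta(x)|\le C2^{-j/4}\,\frac{m_g(2|x|)}{|x|^{n+1}}\,|x'-x|.$$

**3.** Define

$$W(t,x)=\int_0^tg(\Gamma(\tau),A(\tau)x)\,d\tau.$$

The interval $[0,t)$ is a disjoint union of dyadic intervals, at most one of each length. Summing the last estimate gives, uniformly in $t$,

$$|W(t,x')-W(t,x)|\le C_n\frac{m_g(2|x|)}{|x|^{n+1}}|x'-x|\qquad(x\ne0,\ |x'-x|\le|x|/3).\tag{8}$$

The function $W$ is Lipschitz in $(t,x)$, and $W(t,0)=0$. For almost every $t$, the identity $W_t(t,y)=g(\Gamma(t),A(t)y)$ holds for all $y$ simultaneously. Indeed, it holds for all rational $y$, and the integrand is uniformly Lipschitz in $y$.

Given an arc with zero end points, let $\omega(t)=W(t,x(t))$. This function is absolutely continuous and vanishes at $0$ and $1$. Almost everywhere on $\{x=0\}$, both $\dot\omega$ and $g(\Gamma,Ax)$ vanish. Almost everywhere on $\{x\ne0\}$, (8) gives

$$\dot\omega(t)\ge g(\Gamma(t),A(t)x(t))-C_n\frac{m_g(2|x(t)|)}{|x(t)|^{n+1}}|\dot x(t)|.$$

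Integration yields

$$\int_0^1g(\Gamma(t),A(t)x(t))\,dt\le C_n\int_{\{x\ne0\}}\frac{m_g(2|x|)}{|x|^{n+1}}|\dot x|\,dt.\tag{9}$$

**4.** Take

$$g(\Gamma,y)=\min\{1,(|y|/\varepsilon-1)^+\}\,\big(1-k\operatorname{dist}(y,\Gamma)\big)^+.$$

The left side of (9) is at least $|\{t:A(t)x(t)\in\Gamma(t)\setminus B_{2\varepsilon}\}|$. The quotient $m_g(2r)/r^{n+1}$ is bounded by $C/\varepsilon$, and $\lim_{k\to\infty}m_g\le m_\mu$ because the shapes are closed. Let $k\to\infty$, using dominated convergence, and then let $\varepsilon\to0$. This gives (6) and completes the proof of Theorem 2.1. $\square$

## 5. Proofs of other theorems

### 5.1. Proof of Theorem 2.2

**1.** Suppose the conclusion is false. For an integer $N>2/T$, consider the quadruples $(t,u,A,\Gamma)$, with $\Gamma\in\mathcal G$, such that

- $1/N\le t\le T-1/N$, and $k_0(t),|p(t)|,|u|,\|A\|,\|A^{-1}\|\le N$;
- for almost every $y\in\Gamma\cap B_{1/N}$, the point $Ay$ is a Lebesgue point of $L(t,\cdot,u)$ and $L(t,Ay,u)\le\langle p(t),u\rangle-1/N$.

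The Lebesgue point property can be tested on the radii $1/k$. By Fubini's theorem, these quadruples therefore form an $\mathcal L\otimes\mathcal B$-measurable set. By (Q₁) and (Q₂), its projection has positive measure for some $N$. Fix this $N$ and a measurable selection $(u(t),A(t),\Gamma(t))$.

By (H₄), there are $\delta\in(0,\varepsilon_0)$ and a subset $E$ of the projection, of positive measure, on which $\gamma_0(t)\ge\delta$ and

$$L(t,x,v)\le L(t,x,0)+\langle p(t),v\rangle+\frac{|v|}{4N^2}\qquad(x,v\in B_\delta).\tag{10}$$

Put $f(t,x)=L(t,x,u(t))$. Let $G_t$ be the set of Lebesgue points $z$ of $f(t,\cdot)$ with $f(t,z)\le\langle p(t),u(t)\rangle-1/N$, and put $F_z=\{t\in E:z\in G_t\}$.

**2.** Let $a=1/N$. For small $r$ there is a function $\zeta$, equal to one on $[a,T-a]$ and with $\|\zeta\|_{1,1}\le2$, such that

$$J(\zeta z)\le\Omega(r)\qquad(z\in B_{2r}),$$

where $\Omega$ is as follows. In case (b), Proposition 3.2 gives $\Omega(r)=O(r)$. In case (a), take a fixed piecewise linear $\zeta$ vanishing at both ends. Then $z\mapsto J(\zeta z)$ is of class $C^{1,\beta}$ near zero and has a local minimum there. So $\Omega(r)=o(r)$ if $\beta=0$, and $\Omega(r)=O(r^{1+\beta})$ if $\beta>0$.

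**3.** We claim that $|F_z|\le C\Omega(r)$ for small $r$ and all $z\in B_r$, with $C$ independent of $r$ and $z$.

Fix $\alpha\in(0,1)$ so that $\alpha N\le\delta$ and $J\ge0$ on the $W^{1,1}$-ball of radius $3\alpha NT$. Assume $4r\le\alpha NT$ and $4N^2r\le1$. By Egorov's theorem, there is $F\subset F_z$ with $|F|\ge|F_z|/2$ on which

$$\operatorname{av}_{B(z,2s)}|f(t,\cdot)-f(t,z)|\to0\quad\text{uniformly as }s=1/k\to0.\tag{11}$$

Take such an $s\le r$, and divide $[a,T-a]$ into intervals of length at most $s/N$. By Lyapunov's convexity theorem, $F$ can be split into $F'$ and $F''$ so that, in each interval, the integral of $(1,u,\langle p,u\rangle)$ over $F'$ is $\alpha$ times its integral over $F''$. Define

$$w(0)=0,\qquad\dot w=u\,(1_{F'}-\alpha1_{F''}).$$

Then $w$ vanishes at the division points and outside $[a,T-a]$. Also $|w|\le s$ and $\|w\|_{1,1}\le2\alpha NT$.

For $z'\in B(z,s)$, compare the arc $\zeta z'+w$ with $\zeta z'$. Their end points agree, and $0,-\alpha u(t)\in V(t)$ on $E$. The Lipschitz hypotheses give

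$$\begin{aligned}0\le J(\zeta z'+w)\le{}&\Omega(r)+O(s)+\int_{F'}\big(f(t,z'+w)-L(t,z,0)\big)dt\\&+\int_{F''}\big(L(t,z,-\alpha u)-L(t,z,0)\big)dt.\end{aligned}$$

The first integrand is at most

$$\langle p,u\rangle-\frac1N+Nr+|f(t,z'+w)-f(t,z)|.$$

By (10), the second is at most $-\alpha\langle p,u\rangle+\alpha/(4N)$. The integrals containing $p$ cancel, and $\alpha|F''|=|F'|$. Therefore

$$\frac{|F'|}{2N}\le\Omega(r)+O(s)+\int_{F'}|f(t,z'+w(t))-f(t,z)|\,dt.$$

Average this over $z'\in B(z,s)$. The mean of the last integrand is at most $2^n$ times the mean in (11). Since $|F'|=\alpha|F|/(1+\alpha)$, letting $s\to0$ proves the claim.

**4.** By Fubini's theorem,

$$\int_E|G_t\cap B_r|\,dt=\int_{B_r}|F_z|\,dz\le Cr^n\Omega(r).$$

Up to a null set, $G_t\cap B_r$ contains $A(t)(\Gamma(t)\cap B_{r/N})$, and $|\det A(t)|\ge N^{-n}$. Let $\mu$ be the law of $\Gamma(t)$ under normalized Lebesgue measure on $E$. Then $m_\mu(r/N)\le Cr^n\Omega(r)$. In either case this contradicts the assumption on $\mathcal G$. $\square$

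### 5.2. Proof of Corollary 2.3

A single shape carries only the Dirac measure. The volume of the cusp in $B_r$ is comparable to $r^{1+\sigma(n-1)}$. This proves (a).

For (b), put $r_j=2^{-j}$ and $h(r)=r^{n+1+\beta}\psi(r)$. We have $h(r)\ge2^{-n-2}h(r_j)$ on $[r_{j+1},r_j]$. Hence membership in the family can be tested on the radii $r_j$, and the family is Borel. The integral converges exactly when $\sum1/\psi(r_j)$ does.

Suppose the series converges and $m_\mu$ is $\beta$-small. Then $\sum_j|\Gamma\cap B_{r_j}|/h(r_j)$ is $\mu$-integrable, so its terms tend to zero for $\mu$-almost every $\Gamma$. Thus $\mu$ cannot be carried by the family.

Suppose the series diverges. Choose positive $\varepsilon_j\to0$ with $\varepsilon_j\le\psi(1)$ and $\sum\varepsilon_j/\psi(r_j)=\infty$. For a small fixed $c>0$, choose closed balls $D_j\subset B_{r_j}\setminus B_{r_{j+1}}$ of volume $c\,h(r_j)$. Form a random shape from zero and these balls, including $D_j$ independently with probability $\varepsilon_j/\psi(r_j)$. By the second Borel–Cantelli lemma, it belongs to the family almost surely. Its law satisfies

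$$m_\mu(r_j)=c\sum_{i\ge j}\varepsilon_ir_i^{n+1+\beta}=o(r_j^{n+1+\beta}).$$

So the family is $\beta$-thin. $\square$

### 5.3. Proof of Theorem 2.4

**1.** By Fatou's lemma, the means defining $M_{\kappa,\delta}$ are lower semicontinuous in $(x,r)$. The supremum can therefore be taken over rational $(x,r)$. Hence $M_{\kappa,\delta}$ and $L^\sharp$ are $\mathcal L\otimes\mathcal B$-measurable.

Enumerate the pairs $(U_i,c_i)$, where $U_i$ is a ball with rational center and radius and $c_i$ is rational. Let $D_i$ be the set of $t$ for which some $u\in U_i$ satisfies $|u|>\gamma_0(t)$ and $L^\sharp(t,u)<c_i$. Choose such a vector $u_i(t)$ measurably on $D_i$.

Fix $j\ge1$. Put $a=T/(j+2)$, take $K$ from Proposition 3.2, and let $\kappa=2jK$. For $i\le j$, let $E_{ij}$ consist of those $t\in D_i\cap[a,T-a]$ for which

$$M_{\kappa,\delta}(t,u_i(t))\le c_i,\qquad\inf_{B_1}L(t,\cdot,u_i(t))\ge-1/\delta.$$

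Choose $\delta>0$ so small that each $E_{ij}$ omits at most $2^{-j}$ of the measure of $D_i\cap[a,T-a]$. With $\min\emptyset=+\infty$, define

$$L_j(t,x,v)=\begin{cases}L(t,x,v),&|v|\le\gamma_0(t),\\ \min\{c_i:i\le j,\ t\in E_{ij},\ u_i(t)=v\},&|v|>\gamma_0(t).\end{cases}$$

Let $\tilde J_j$ be the functional with data $\ell$, $\varphi+j^{-1}\|\cdot\|_\infty$ and $L_j$. It satisfies (H₁)–(H₃). It is not singular, because $L_j(t,\cdot,\cdot)=L(t,\cdot,\cdot)$ near zero.

**2.** Zero is a local minimum of $\tilde J_j$. To prove this, let $x\ne0$ be small in $W^{1,1}$, with $\tilde J_j(x)<\infty$. Take $S$ and $\zeta$ from Proposition 3.2 with $r=2\|x\|_\infty/\kappa$. For almost every $t\notin S$, there is $i\le j$ such that $t\in E_{ij}$, $\dot x(t)=u_i(t)$ and $L_j(t,x,\dot x)=c_i$. In particular, $\zeta=1$ and $\dot\zeta=0$ almost everywhere outside $S$. For $z\in B_r$ we obtain

$$0\le J(x+\zeta z)\le J_S(x)+Kr+\int_{[0,T]\setminus S}L(t,x(t)+z,\dot x(t))\,dt.$$

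The last integrand is bounded below, so we may average over $z\in B_r$ and interchange the integrals. Since $r<\delta$ and $|x(t)|<\kappa r$, its mean is at most $L_j(t,x,\dot x)$. As $Kr=\|x\|_\infty/j$, this gives $\tilde J_j(x)\ge0$.

**3.** Apply Proposition 3.1 to $\tilde J_j$ with

$$Q(t)=V(t)\cup\{u_i(t):i\le j,\ t\in E_{ij}\}.$$

We obtain $(p_j,q_j,\nu_j,b_j)$ satisfying (1) and (2), with $\nu_j$ within $1/j$ of $\partial_G\varphi(0)$. Almost everywhere, $p_j$ satisfies (3) on $V(t)$, and $\langle p_j,u_i\rangle\le c_i$ on $E_{ij}$.

By (H₃), the sets in braces in (1) lie in $B_{k_0(t)}$. Thus $|q_j|\le k_0$, and the variations of the $p_j$ are uniformly bounded. If $\ell$ is Lipschitz, (2) bounds $p_j(0)$. Otherwise, (3) on the ball $V(t)$ gives $\gamma_0(t)|p_j(t)|\le k_0(t)$ a.e. In both cases $p_j$ and $b_j$ are uniformly bounded.

Pass to a subsequence along which $b_j\to b$, $q_j\to q$ weakly in $L^1$, $\nu_j\to\nu$ weak*, and the total variation measures of the $\nu_j$ converge weak*. Define $p$ by (2). Then $p_j(t)\to p(t)$ at $t=0$ and outside a countable set. By closedness, $\nu\in\partial_G\varphi(0)$ and $(p(0),b)\in\partial\ell(0,0)$.

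For almost every $t$, the set in braces in (1), viewed as a function of $p(t)$, is bounded and has closed graph. It is therefore upper semicontinuous, and Mazur's lemma gives (1) for $(p,q)$.

Inequality (3) on $V(t)$ passes to the limit. Since $L^\sharp(t,u)\ge L(t,0,u)$, this proves (4) for $|u|\le\gamma_0(t)$.

By the Borel–Cantelli lemma, almost every $t\in D_i$ belongs to $E_{ij}$ for all large $j$. So, outside one null set, $\langle p(t),u_i(t)\rangle\le c_i$ whenever $t\in D_i$. For such $t$, suppose $|u|>\gamma_0(t)$ and $L^\sharp(t,u)<c$ with $c$ rational. Taking pairs $(U_i,c)$ with $U_i$ shrinking to $u$, we get $\langle p(t),u\rangle\le c$. This proves (4). $\square$

### 5.4. Proof of Theorem 2.5

**(a)** Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$ and $e=(1,0)$. The end points are fixed at $0$ and $e$, and $\bar x(t)=te$. Let $\rho$ be a $\beta$-modulus, $r_j=2^{-j}$ and $\theta_j=r_j\rho(r_j)$. We use only indices $j\ge1$ with $\theta_j\le1$. Put

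$$P_j=[-1,2]\cap\bigcup_{k\in\mathbb Z}[kr_j,(k+\theta_j)r_j],$$

$$G=([-1,2]\times\{0\})\cup\bigcup_j\big(P_j\times\{2r_j\le|y|\le3r_j\}\big).$$

The set $G$ is closed. For $5r_j\le r\le10r_j$, the ball $B(te,r)$ contains $[t-r_j,t+r_j]\times\{|y|\le3r_j\}$. Hence, with a constant $c_n>0$,

$$|G\cap B(te,r)|\ge c_n(r/10)^{n+1}\rho(r/10).$$

Choose $\rho$ so that this is at least $h(r)$ for small $r$.

Let $\chi_j(y)\in[0,1]$ be $r_j^{-1}$-Lipschitz, equal to one for $2r_j\le|y|\le3r_j$, and zero unless $r_j<|y|<4r_j$. Along an admissible arc, the function $\chi_j(y(t))\,|P_j\cap(-\infty,s(t)]|$ vanishes at both ends. Integrating its derivative and using $|P_j|=3\theta_j$, we get

$$\int_0^1\chi_j(y)1_{P_j}(s)\,\dot s^+dt\le\int_{\{\chi_j(y)>0\}}\big(3\rho(|y|)|\dot y|+\dot s^-\big)dt.$$

At most two of the $\chi_j$ are positive at any point. Also $\rho(1)\dot s^-\le\Theta(|\dot x-e|)$, since $\dot s<0$ implies $|\dot x-e|\ge1$. Summing over $j$ and using (5), we find

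$$\int_{\{x\in G,\ y\ne0\}}\dot s^+dt\le C\int_0^1\big(\Theta(|y|)+\Theta(|\dot x-e|)\big)dt.\tag{12}$$

Put $c=1/(4C)$, and choose $u=(1,u')$ with $0<\Theta(|u'|)<c$. Let $\chi(v)\in[0,1]$ be smooth, with $\chi(u)=1$ and compact support in $\{(v_1,v'):v_1>1/2,\ v'\ne0\}$. Define

$$L(x,v)=\Theta(|y|)+\Theta(|v-e|)-c\,\chi(v)1_G(x).$$

Since $\dot y=0$ a.e. on $\{y=0\}$, the integral of $\chi(\dot x)1_G(x)$ is at most twice the left side of (12). Thus $J\ge0=J(\bar x)$. On the other hand, $p=0$ and $L(te,u)<0=L(te,e)$.

**(b)** Enumerate the rationals in $(0,1)$. Choose open intervals $I_k$ successively, each centered at the first rational not yet covered. Give them irrational lengths $l_k$ so small that their closures are disjoint subsets of $(0,1)$ and

$$l_1\le1/4,\qquad l_{k+1}\le l_k/2,\qquad l_k\le2^{-k}h(2^{-k}).$$

Then $Z=[0,1]\setminus\bigcup I_k$ is a Cantor set of measure at least $1/2$. Every neighborhood of a point of $Z$ contains infinitely many $I_k$.

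Let $g=0$ on $Z$, $g=5/l_k$ on $I_k$, and $g=5$ outside $[0,1]$. This function is lower semicontinuous, and $|\{g>\lambda\}\cap[0,1]|\le10/\lambda$. Take

$$L(x,v)=(v-1)^2+(g(x)-5)v^-,\qquad x(0)=0,\quad x(1)=1.$$

Suppose that $x(t)\in Z$ and $\dot x(t)<0$ at some interior time. Then the arc crosses infinitely many $I_k$ downward. Each crossing contributes at least $5$ to $\int g(x)\dot x^-dt$, so $J(x)=\infty$. For every other arc, $(g(x)-5)\dot x^-\ge0$ a.e. Thus $\bar x(t)=t$ is a global minimum, with $p=0$. For $u=-1$ we have $L(\cdot,u)=-1$ on $Z$, so (3) fails at every $t\in Z$.

By the Borel–Cantelli lemma, almost every $t\in Z$ satisfies $\operatorname{dist}(t,I_k)\ge2^{-k}$ for all large $k$. Discard also the end points of $[0,1]$ and of the $I_k$. For the remaining $t$ and small $r$,

$$|B(t,r)\setminus Z|\le\sum_{2^{-k}\le r}l_k\le h(r).$$

**(c)** Let $G$ consist of zero, the rightmost closed subinterval of relative length $\theta$ in each $[1/(k+1),1/k]$, and the reflections of these intervals. Then $|G\cap[0,r]|\le\theta r$ for all $r>0$, and $|G\cap[0,r]|=\theta r+o(r)$ as $r\to0$. Choose a continuous $\chi(v)\in[0,1]$ that vanishes for $v\le1/2$ and satisfies $\chi(1)=1$. Put

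$$L(x,v)=|v|\big(1-\chi(v)1_G(x)\big),\qquad\ell(x_0,x_1)=|x_0|-(1-\theta)x_1.$$

If $x(1)\le0$, then $J(x)\ge0$. If $x(1)>0$, then

$$|x(0)|+\int_0^1L(x,\dot x)\,dt\ge|[0,x(1)]\setminus G|\ge(1-\theta)x(1),$$

and again $J(x)\ge0$. So zero is a global minimum.

Near $v=0$ the integrand is $|v|$. Hence (1) and (2) give $q=0$ and $p\equiv-b=1-\theta$. At $u=1$ we have $L(0,1)=0<p$, while $L^\sharp(t,1)=1-\theta=p$. $\square$
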